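# A Derivative-Free Filter Trust Region Method with R-Quadratic Convergence for Nonsmooth Semianalytic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a nonsmooth, nonconvex function from its values alone. We give a filter trust region algorithm in which the set of points rejected by the filter serves as the model. For every continuous coercive function with semianalytic graph, and from every starting point, the iterates converge R-quadratically to a global minimizer, with a bounded number of evaluations per iteration. Accuracy $\epsilon$ therefore costs $O(\log\log(1/\epsilon))$ evaluations, and no deterministic method using function values has a better order on this class. Lipschitz continuity, nondegeneracy and isolated minimizers are not required. The upper bound also holds for coercive piecewise $C^\infty$ functions with polynomial growth at their minimizers. The results are asymptotic and count evaluations only: the constants depend on the function, the global phase uses a grid, and the subproblems are expensive.

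**Key words:** *nonsmooth optimization, filter method, trust region method, quadratic convergence, semianalytic function.*

**Mathematics Subject Classification:** *65K05, 90C26, 90C56, 32B20.*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuous but possibly nonsmooth, and is accessible only through a routine that returns $f(x)$.

For smooth $f$, a trust-region method minimizes a quadratic model over a ball, and inherits the speed of Newton's method near a nondegenerate minimizer. Bastin et al. [2] introduced a retrospective variant, which reassesses the previous step with information obtained afterwards. The filter of Fletcher and Leyffer [9], adapted to unconstrained problems in [13], admits a trial point unless stored information dominates it. Chen, Sun, de Sampaio and Yuan [7] combined the two devices, proved first-order convergence, and proposed an extension to nonsmooth problems as future work.

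The main difficulty in such an extension is to keep a fast local rate. The search for superlinearly convergent black-box methods in nonsmooth optimization dates from the 1970s; see [18]. The $\mathcal{VU}$-algorithm [17] obtains superlinear convergence of its serious steps on suitably structured convex functions. The bundle Newton method [15] converges rapidly on nondegenerate max functions, given an initial point in each smooth region. Charisopoulos and Davis [6] obtain a superlinear rate for semismooth functions with sharp growth and known optimal value. Davis and Jiang [8] obtain a nearly linear rate under quadratic growth and regularity conditions that hold for generic semialgebraic problems.

More recently, Lewis and Pirani [14] studied growth conditions for piecewise smooth functions with a view to linear rates. Closest to our work, Gebken and Ulbrich [11,12] minimize maxima of higher-order Taylor models over rapidly shrinking trust regions. They prove R-superlinear convergence of serious steps for lower-$C^2$ functions under a growth condition, and superlinear convergence in terms of oracle calls for certain finite max functions. All these methods use derivatives and restrict the geometry of the minimizer.

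In this paper we show that, when the nonsmoothness arises from analytic data, neither is necessary for a fast rate in terms of evaluations. Our results are as follows.

- If $f$ is continuous with semianalytic graph, a fixed number of function values suffices to square a small bound on the error near any local minimizer (Theorem 3.4 and Proposition 4.1).
- If $f$ is also coercive, any sequence whose values approach a level at a polynomial rate can be accelerated to reach that level, within $\epsilon$, in $O(\log\log(1/\epsilon))$ evaluations (Theorem 3.6). A grid sequence gives R-quadratic convergence to a global minimizer (Corollary 3.7).
- The order $\log\log(1/\epsilon)$ is optimal for deterministic methods that use function values (Theorem 4.3).

The class contains every composition of a continuous semialgebraic function with an analytic map, for example the non-Lipschitz spectral abscissa of an analytic matrix function. The algorithm is told neither the composition nor the optimal value. We know of no earlier result giving even a linear rate on this whole class. The methods cited above are, however, far cheaper per iteration, and need fewer derivatives of the underlying data to exist.

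The main idea is to model the graph of $f$ implicitly. This graph lies in a hypersurface that polynomials approximate well, even when they approximate $f$ badly. We borrow three ingredients. Describing a nonsmooth graph by the Christoffel–Darboux kernel is due to Marx et al. [16]. Counting surprising observations by a determinant is standard in the analysis of optimistic bandit algorithms [1,19]. Refining a model inside superlinearly shrinking regions appears in [11].

Section 2 presents the algorithm and Section 3 its convergence analysis. Section 4 gives examples and the lower bound.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|P\|$ is the norm of the coefficient vector of a polynomial $P$. A set is *semianalytic* if, near each point of the ambient space, it is a finite union of sets defined by finitely many analytic equations and strict inequalities.

## 2 The New Algorithm

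### 2.1 The polynomial filter

For an integer $d\ge1$, let $\phi(s,w)$ be the vector of all monomials of degree at most $d$ in $(s,w)\in\mathbb R^n\times\mathbb R$. Here $s$ stands for a step and $w$ for a change in $f$. Put

$$K_d=\binom{n+1+d}{d},\qquad N_d=\big\lceil 2K_d(2d+1+\log_2K_d)\big\rceil ,$$

so that $\phi$ has $K_d$ entries. A degree $d$ and a tolerance $\tau$ are called *admissible* if $0<\tau\le 1/N_d$.

A filter $\mathcal F$ is a finite list of pairs $(s,w)\in[-1,1]^{n+1}$. We associate with it the matrix

$$A_{\mathcal F}=\tau^{2d}I+\sum_{\zeta\in\mathcal F}\phi(\zeta)\phi(\zeta)^T .$$

**Definition 2.1.** A pair $\xi=(s,w)$ is *dominated* by $\mathcal F$ if

$$\phi(\xi)^TA_{\mathcal F}^{-1}\phi(\xi)<1/\tau. \tag{2.1}$$

Otherwise it is *acceptable* for $\mathcal F$.

The filters in [7,13] compare the absolute values of gradient components. Ours compares the absolute values of polynomials: by Lemma 3.1 below, a polynomial that is small on the filter is small at every dominated pair.

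### 2.2 The model and the filter search

The model value at $s$ is the highest change in $f$ that the filter would reject:

$$m_{\mathcal F}(s)=\sup\Big(\{-1\}\cup\{w\in[-1,1]:(s,w)\text{ is dominated by }\mathcal F\}\Big). \tag{2.2}$$

Since (2.1) defines an open set, $m_{\mathcal F}$ is lower semicontinuous and attains its minimum on closed balls.

**Algorithm 2.2.** Filter search

STEP 0: ***Initialization.*** Given $x$, $f(x)$, a radius $\Delta\in(0,1]$ and an admissible pair $(d,\tau)$, set $\mathcal F=\emptyset$.

STEP 1: ***Step calculation.*** Choose any minimizer $s$ of $m_{\mathcal F}$ over $\|s\|\le\Delta$.

STEP 2: ***Evaluation.*** Let $w$ be the projection of $f(x+s)-f(x)$ onto $[-1,1]$.

STEP 3: ***Filter test.*** If $(s,w)$ is acceptable, add it to $\mathcal F$ and go to STEP 1. Otherwise return $x+s$.

A *sweep* from $x$ consists of $d$ such searches, all centered at $x$, with radii

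$$\Delta=\tau^{1/j},\qquad j=1,\dots,d .$$

Its result $x^+$ is a point of least value among $x$ and the $d$ returned points. Thus

$$f(x^+)\le f(x),\qquad \|x^+-x\|\le\tau^{1/d}. \tag{2.3}$$

### 2.3 New algorithm

The tolerance $\tau_k$ is a guess that $f(x_k)$ cannot be improved by more than $\tau_k$. We test this guess retrospectively, against the values seen by the end of the iteration. An auxiliary sequence $\{q_k\}$ provides the globalization. It may come from another optimization method. The default is the *grid sequence*, which lists the sets

$$2^{-L}\mathbb Z^n\cap[-2^L,2^L]^n,\qquad L=0,1,2,\dots,$$

one after another.

**Algorithm 2.3.**

STEP 0: ***Initialization.*** Given $x_0$, evaluate $f(x_0)$. Set $d_0=1$, $\tau_0=1/N_1$ and $k=0$.

STEP 1: ***Sweep.*** Compute $x_k^+$ by a sweep from $x_k$ with parameters $(d_k,\tau_k)$.

STEP 2: ***Auxiliary point.*** Evaluate $f(q_k)$. Let $\hat x_k$ be a point of least value among all points evaluated so far.

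STEP 3: ***Retrospective update.*** Compute

$$\widetilde\rho_k=\frac{f(x_k)-f(\hat x_k)}{\tau_k}.$$

- If $\widetilde\rho_k\le1$, set $x_{k+1}=x_k^+$, $d_{k+1}=d_k$ and $\tau_{k+1}=\tau_k^2$.
- Otherwise *restart*: set $x_{k+1}=\hat x_k$, $d_{k+1}=\lceil\log_2(k+2)\rceil$ and $\tau_{k+1}=1/N_{d_{k+1}}$.

STEP 4: Increase $k$ by one and return to STEP 1.

**Remark 2.4.** No constant associated with $f$ enters the algorithm. The subproblem in Algorithm 2.2 is semialgebraic, has a size depending only on $n$ and $d$, and requires no evaluation of $f$. It can be solved by quantifier elimination, although at a high cost.

## 3 Convergence Analysis

We use the following assumptions at a point $\bar x$, where $\bar f=f(\bar x)$. They are verified for the main function classes in Section 4.

**A1** The function $f$ is Hölder continuous near $\bar x$, with exponent $\alpha\in(0,1]$.

**A2** There is a $C^\infty$ function $G$ near $(\bar x,0)\in\mathbb R^{n+1}$, with nonzero Taylor series at that point, such that

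$$G\big(x,f(x)-\bar f\big)=0\quad\text{for all $x$ near }\bar x .$$

**A3** Either (a) $G$ is analytic, or (b) there are $\kappa>0$ and an integer $\nu\ge1$ such that $f(x)\ge\bar f+\kappa\|x-\bar x\|^\nu$ near $\bar x$.

We write $\beta=\alpha/4$. In Lemmas 3.2 and 3.3, all constants, and all thresholds implied by "small $\tau$", are independent of $d$ and of the center $x$.

We need two classical results.

**(F1)** (Łojasiewicz inequality [4, Theorem 6.4].) Let $u,v$ be continuous subanalytic functions on a compact subanalytic set, with $u^{-1}(0)\subseteq v^{-1}(0)$. Then $|u|\ge c|v|^\mu$ on that set for some $c,\mu>0$. Semianalytic sets are subanalytic, and so is the distance function to a nonempty compact semianalytic set.

**(F2)** (Frisch [10].) The ring of germs of analytic functions along a closed cube in $\mathbb R^n$ is Noetherian.

We start with two properties of the filter that hold for every $f$.

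**Lemma 3.1.** *Algorithm 2.2 adds at most $N_d$ pairs to the filter, so a sweep uses at most $d(N_d+1)$ evaluations. If $\xi$ is dominated by a filter $\mathcal F$ arising in the search, then every polynomial $P$ of degree at most $d$ satisfies*

$$|P(\xi)|\le\tau^{-1}\Big(\tau^d\|P\|+\max_{\zeta\in\mathcal F}|P(\zeta)|\Big), \tag{3.1}$$

*where an empty maximum is zero.*

*Proof.* Write $K=K_d$. Adding an acceptable pair multiplies $\det A_{\mathcal F}$ by $1+\phi^TA_{\mathcal F}^{-1}\phi\ge1/\tau$. Each entry has $\|\phi\|^2\le K$, so after $N$ additions the trace is at most $K(1+N)$. The arithmetic-geometric mean inequality gives

$$\tau^{2dK-N}\le\det A_{\mathcal F}\le(1+N)^K .$$

Put $q=N/K$. If $q\le 2d$, then $N\le N_d$. Otherwise, since $\tau\le1/2$,

$$2^{q-2d}\le K(1+q)\le 2^{1+q/2}K .$$

Hence $q\le2(2d+1+\log_2K)$, and again $N\le N_d$.

Now write $P=c^T\phi$. By the Cauchy–Schwarz inequality and (2.1),

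$$P(\xi)^2\le\tau^{-1}c^TA_{\mathcal F}c\le\tau^{-1}\Big(\tau^{2d}\|P\|^2+N_d\max_{\zeta\in\mathcal F}P(\zeta)^2\Big).$$

Since $N_d\le1/\tau$, this implies (3.1). □

The next lemma shows that dominated pairs almost satisfy the unknown equation $G=0$.

**Lemma 3.2.** *Let A1 and A2 hold. Fix positive integers $j,b$ and put $h=\lceil j(b+2)/\beta\rceil$. There is a neighborhood $W$ of $\bar x$ such that the following holds for all admissible $(d,\tau)$ with $d\ge h$ and $\tau$ small.*

*Let $x\in W$ satisfy $|f(x)-\bar f|\le\tau$, and let $\mathcal F$ arise in a search from $x$ with radius $\Delta=\tau^{1/j}$. If $\|s\|\le\Delta$ and $(s,w)$ is dominated by $\mathcal F$, then $z=f(x)-\bar f+w$ satisfies*

$$|z|\le\Delta^\beta,\qquad |G(x+s,z)|<\tau^b. \tag{3.2}$$

*Proof.* Take for $W$ a ball whose closure lies inside the neighborhoods in A1 and A2. By A1, for small $\tau$ the projection in STEP 2 is inactive, and all entries $(s_i,w_i)$ of $\mathcal F$ satisfy $|w_i|\le\Delta^{3\beta}$. Note also that

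$$\tau^d\le\Delta^{3\beta h},\qquad \Delta^{\beta h}\le\tau^{b+2}\le\tau/2 .$$

Applying (3.1) to the monomial $w^h$ gives

$$|w|^h\le2\tau^{-1}\Delta^{3\beta h}\le\Delta^{2\beta h}.$$

Thus $|w|\le\Delta^{2\beta}$, and $|z|\le\tau+\Delta^{2\beta}\le\Delta^\beta$ for small $\tau$.

Next, let $P$ be the Taylor polynomial of degree $h$, at the origin, of

$$(s',w')\mapsto G\big(x+s',\,f(x)-\bar f+w'\big).$$

The pair $(s,w)$ and all filter entries have norm at most $2\Delta^{2\beta}$. Hence there is a constant $C$ such that $\|P\|\le C$ and the Taylor remainder at each of these pairs is at most $C\tau^{b+2}$ in absolute value. By A2, the expanded function vanishes at the filter entries, so $|P|\le C\tau^{b+2}$ on $\mathcal F$. Since $d\ge h\ge b+2$, inequality (3.1) gives

$$|G(x+s,z)|\le C\tau^{b+2}+2C\tau^{b+1}<\tau^b$$

for small $\tau$. □

We now find a point above which the hypersurface has a gap. When minimizers are not isolated, the right radius depends on the distance from $x$ to more singular points. This is why a sweep uses several radii.

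**Lemma 3.3.** *Let A1–A3 hold. There are positive integers $J,b$ and a neighborhood $W$ of $\bar x$ with the following property. For every small $\tau$ and every $x\in W$ with $f(x)\le\bar f+\tau$, there are $j\in\{1,\dots,J\}$ and a point $x'$ such that, with $\Delta=\tau^{1/j}$,*

$$\|x'-x\|\le\Delta,\qquad |G(x',z)|\ge\tau^b\quad\text{for all }z\in[\tau^2,\Delta^\beta]. \tag{3.3}$$

*Proof.* By A2, one of the functions $\partial_z^lG(\cdot,0)$ has a nonzero homogeneous Taylor term at $\bar x$. Choose a unit vector $v$ at which this term does not vanish, and define

$$c_{il}(y)=\frac1{i!\,l!}\,\partial_t^i\partial_z^l\,G(y+tv,z)\Big|_{t=z=0}.$$

Some $c_{il}(\bar x)$ is then nonzero. Order the pairs $(i,l)$ lexicographically, comparing $i$ first. This is a well-ordering, which we denote by $\prec$.

Let $Q$ be a closed cube centered at $\bar x$, so small that $G$ is smooth near $Q\times\{0\}$ and one of the $c_{il}$ has no zero on $Q$. We also require analyticity near $Q\times\{0\}$ in case A3(a), and the growth bound on $Q$ in case A3(b). Let $W$ be the interior of $Q$.

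*Reduction.* We claim that it suffices to find $y\in Q$ and a triple $(i,l,j)$, taken from a fixed finite list, such that with $\Delta=\tau^{1/j}$,

$$\|y-x\|\le\frac\Delta2,\qquad c_{i'l'}(y)=0\ \text{ for }(i',l')\prec(i,l),\qquad |c_{il}(y)|\ge\Delta^{\beta/2}. \tag{3.4}$$

To see this, set $t=\tau^{2l+2}$ and $x'=y+tv$. Then $\|x'-x\|\le\Delta$. Let $z\in[\tau^2,\Delta^\beta]$. Taylor expansion in $t$ gives

$$G(x',z)=\sum_{i'=0}^{i}t^{i'}G_{i'}(z)+O(t^{i+1}),$$

where $G_{i'}$ has Taylor coefficients $c_{i'0}(y),c_{i'1}(y),\dots$ at zero.

For $i'<i$ all these coefficients vanish. Hence $G_{i'}(z)=O(z^M)$ for each fixed $M$, uniformly in such $y\in Q$. As $z\le\tau^{\beta/j}$, a large enough fixed $M$ gives $G_{i'}(z)=O(t^{i+1})$. Moreover, $G_i(z)=z^l(c_{il}(y)+O(z))$ and $t/z^l\le\tau^2\le z$. Therefore

$$G(x',z)=t^iz^l\big(c_{il}(y)+O(z)\big).$$

Since $z\le\Delta^\beta$, for small $\tau$ we obtain

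$$|G(x',z)|\ge\tfrac12\,t^i\tau^{2l}\Delta^{\beta/2}\ge\tau^{(2l+2)i+2l+1}. \tag{3.5}$$

Taking for $b$ the largest such exponent in the list, and for $J$ the largest $j$, proves the claim.

*Case A3(b).* Take $y=\bar x$, $j=\nu+1$, and the first pair $(i,l)$ with $c_{il}(\bar x)\ne0$. Since $\|x-\bar x\|\le(\tau/\kappa)^{1/\nu}$, condition (3.4) holds for small $\tau$.

*Case A3(a).* Put $V_0=Q$. If $V_r\neq\emptyset$, let $a_r$ be the first of the functions $c_{il}$ that is not identically zero on $V_r$. It exists by the choice of $Q$. Put

$$V_{r+1}=\{y\in V_r:a_r(y)=0\}.$$

The sets $V_r$ decrease strictly, so the ideals $(a_0,\dots,a_r)$ increase strictly. By (F2), the construction stops with $V_{R+1}=\emptyset$ for some $R$.

By (F1) and compactness, there are $c,\mu>0$ such that

$$|a_r(y)|\ge c\operatorname{dist}(y,V_{r+1})^\mu\quad(y\in V_r,\ r<R),\qquad |a_R(y)|\ge c\quad(y\in V_R). \tag{3.6}$$

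Fix an integer $\Lambda>\max\{1,2\mu/\beta\}$ and put $\Delta_r=\tau^{1/\Lambda^r}$. Let $r\le R$ be the largest index with $\operatorname{dist}(x,V_r)\le\Delta_r/2$. It exists because $x\in V_0$. Let $y$ be a nearest point to $x$ in $V_r$, let $j=\Lambda^r$, and let $(i,l)$ be the index of $a_r$. There are at most $R+1$ such triples, and the first two conditions in (3.4) hold by construction.

If $r=R$, the third condition follows from (3.6) for small $\tau$. If $r<R$, the maximality of $r$ gives, for small $\tau$,

$$\operatorname{dist}(y,V_{r+1})\ge\frac{\Delta_{r+1}-\Delta_r}{2}\ge\frac14\Delta_r^{1/\Lambda}.$$

Thus $|a_r(y)|\ge c\,4^{-\mu}\Delta_r^{\mu/\Lambda}\ge\Delta_r^{\beta/2}$ for small $\tau$, because $\mu/\Lambda<\beta/2$. □

The two lemmas combine to give the central property of the method.

**Theorem 3.4.** *Let A1–A3 hold at $\bar x$. There are an open neighborhood $W$ of $\bar x$, an integer $\bar d$ and a number $\bar\tau>0$ such that, for all admissible $(d,\tau)$ with $d\ge\bar d$ and $\tau\le\bar\tau$, every sweep from a point $x\in W$ satisfies*

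$$f(x)\le\bar f+\tau\quad\Longrightarrow\quad f(x^+)\le\bar f+\tau^2. \tag{3.7}$$

*Proof.* Take $J,b$ from Lemma 3.3 and put

$$\bar d=\lceil J(b+2)/\beta\rceil. \tag{3.8}$$

Choose $W$ and $\bar\tau$ so that Lemma 3.3 applies, and so that Lemma 3.2 applies for every $j\le J$.

Let $\theta=\bar f+\tau^2-f(x)$. If $\theta\ge0$, the result follows from (2.3). So assume $-\tau\le\theta<0$. Take $j$ and $x'$ from Lemma 3.3, and set $s'=x'-x$. Since $j\le d$, the sweep includes the search with radius $\tau^{1/j}$. Let $\mathcal F$ be its final filter.

If $(s',w')$ is dominated by $\mathcal F$, then (3.2) and (3.3) force $f(x)-\bar f+w'<\tau^2$, that is, $w'<\theta$. As $\theta\ge-1$, it follows that $m_{\mathcal F}(s')\le\theta$.

The last trial pair $(s,w)$ of this search is dominated, and $s$ minimizes the model. Hence

$$w\le m_{\mathcal F}(s)\le m_{\mathcal F}(s')\le\theta. \tag{3.9}$$

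Since $w<1$, we have $f(x+s)-f(x)\le w$. Therefore $f(x^+)\le f(x+s)\le\bar f+\tau^2$. □

The model need not approximate $f$ throughout the trust region. Inequality (3.9) uses an upper bound at the single step $s'$. In particular, a smooth piece of $f$ that is active only in a thin cusp need never be sampled.

**Corollary 3.5.** *Let $\bar x$ be a local minimizer satisfying A1–A3, and fix $d\ge\bar d$. Suppose that $x_0$ is sufficiently close to $\bar x$, that $\tau_0$ is sufficiently small, and that $f(x_0)\le\bar f+\tau_0$. Then the iteration $x_{k+1}=x_k^+$, $\tau_{k+1}=\tau_k^2$ converges to a local minimizer $x^*$ with $f(x^*)=\bar f$, and*

$$0\le f(x_k)-\bar f\le\tau_k,\qquad \|x_k-x^*\|\le2\tau_k^{1/d}.$$

*Proof.* Choose a closed ball in $W$, centered at $\bar x$ and of radius $2\delta\le2$, on which $f$ is continuous and $f\ge\bar f$. Let $\|x_0-\bar x\|<\delta$ and $\tau_0\le\min\{\bar\tau,1/N_d,(\delta/2)^d\}$. Then $\sum_{i\ge k}\tau_i^{1/d}\le2\tau_k^{1/d}\le\delta$. By (2.3), the iterates converge, and they and their limit lie in the interior of the ball. The bound on $f(x_k)$ follows from (3.7) by induction. □

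We turn to the complete algorithm, which finds a suitable degree and tolerance by itself.

**Theorem 3.6.** *Let $f$ be continuous and let $\mathcal L=\{x:f(x)\le f(x_0)\}$ be bounded. Suppose that, for some $\bar f\in\mathbb R$ and $C,\gamma>0$,*

$$\min_{i\le k}f(q_i)\le\bar f+Ck^{-\gamma}\qquad(k\ge1), \tag{3.10}$$

*and that A1–A3 hold at every point of $S=\{x\in\mathcal L:f(x)=\bar f\}$. Then one of the following holds for Algorithm 2.3.*

*(i) It evaluates a point with value less than $\bar f$.*

*(ii) It restarts finitely often, and $x_k$ converges to a point $x^*\in S$. For all large $k$, the degree $d_k=d$ is constant and*

$$\tau_{k+1}=\tau_k^2,\qquad f(x_k)-\bar f\le2\tau_k,\qquad\|x_k-x^*\|\le2\tau_k^{1/d}. \tag{3.11}$$

*In either case, it finds a point with value at most $\bar f+\epsilon$ within $O(\log\log(1/\epsilon))$ evaluations as $\epsilon\to0$. The implied constant depends on $f$, $x_0$ and $\{q_k\}$.*

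*Proof.* In case (i) the number of evaluations is bounded independently of $\epsilon$. Assume from now on that all evaluated values are at least $\bar f$. The points $x_k$ and $\hat x_k$ lie in the compact set $\mathcal L$, and

$$0\le f(\hat x_k)-\bar f\le Ck^{-\gamma}. \tag{3.12}$$

Hence $S$ is nonempty and compact.

Cover $S$ by finitely many of the neighborhoods in Theorem 3.4. Let $\bar d$ be the largest of their degrees and $\bar\tau$ the smallest of their tolerances. By compactness, we may reduce $\bar\tau$ so that these neighborhoods cover $\{x\in\mathcal L:\bar f\le f(x)\le\bar f+\bar\tau\}$. Then (3.7) applies at every iteration with $d_k\ge\bar d$ and $\tau_k\le\bar\tau$.

Suppose that there are infinitely many restarts. Along them, $d_{k+1}\to\infty$ and $\tau_{k+1}\to0$. Since $N_d=O(d^{n+2})$, we also have $1/\tau_{k+1}=O((\log k)^{n+2})$. By (3.12), a sufficiently late restart therefore produces an index $i=k+1$ with

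$$d_i\ge\bar d,\qquad f(x_i)-\bar f\le\tau_i\le\bar\tau. \tag{3.13}$$

Since $f(\hat x_i)\ge\bar f$, condition (3.13) implies $\widetilde\rho_i\le1$, so iteration $i$ is not a restart. By (3.7), condition (3.13) then holds at $i+1$. By induction there is no further restart, a contradiction.

Thus, for some $k_1$ and all $k\ge k_1$, the degree is a constant $d$, we have $\tau_{k+1}=\tau_k^2$, and

$$0\le f(x_k)-f(x_{k+1})\le f(x_k)-f(\hat x_k)\le\tau_k .$$

Together with (3.12), this shows that $f(x_k)\to\bar f$. Summing gives $f(x_k)-\bar f\le\sum_{i\ge k}\tau_i\le2\tau_k$. By (2.3), the iterates converge to some $x^*\in S$, and $\|x_k-x^*\|\le2\tau_k^{1/d}$ as soon as $\tau_k^{1/d}\le1/2$.

Finally, $\tau_k\le2^{-2^{k-k_1}}$, and by Lemma 3.1 each iteration $k\ge k_1$ uses at most $d(N_d+1)+1$ evaluations. This proves the evaluation bound. □

**Corollary 3.7.** *Let $f$ be continuous, let $\mathcal L$ be bounded, and let A1–A3 hold at every global minimizer. With the grid sequence, Algorithm 2.3 converges R-quadratically to a global minimizer and uses a bounded number of evaluations per iteration. It reaches $f(x_k)-\min f\le\epsilon$ within $O(\log\log(1/\epsilon))$ evaluations.*

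*Proof.* Fix a global minimizer $\bar x$. The grids with indices $0,\dots,L$ contain $O(4^{nL})$ points in total. For large $L$, one of these points is within $\sqrt n\,2^{-L}$ of $\bar x$. By A1, condition (3.10) holds with $\bar f=\min f$ and $\gamma=\alpha/(2n)$. Case (i) of Theorem 3.6 is impossible, so (3.11) holds. □

## 4 Examples and a Lower Bound

We first identify functions to which the analysis applies.

**Proposition 4.1.** *Assumptions A1, A2 and A3(a) hold at every point in each of the following two cases.*

*(i) The function $f$ is continuous and has a semianalytic graph. This includes $f=\psi\circ g$ with $\psi$ continuous and semialgebraic and $g$ analytic.*

*(ii) The function $f$ is built from the coordinates by finitely many of the following operations: applying a function analytic near the values of its arguments, absolute value, maximum, minimum, an integer root of a nonnegative function, an ordered eigenvalue of a symmetric matrix, and the spectral abscissa of a real matrix.*

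*Assumptions A1 and A2 also hold at every point in the following case.*

*(iii) The function $f$ is a continuous selection of finitely many $C^\infty$ functions, an ordered eigenvalue of a symmetric $C^\infty$ matrix function, or the spectral abscissa of a real $C^\infty$ matrix function.*

*Proof.* (i) Applying (F1) to $\|x-y\|$ and $f(x)-f(y)$ on a product of two cubes gives A1. In a ball around $(\bar x,\bar f)$, the graph is a finite union of nonempty sets defined by analytic equations and strict inequalities. A graph has no interior, so each of these sets involves an equation that is not identically zero. The product of these equations, shifted by $\bar f$ in the last variable, is the required $G$. The graph of $\psi\circ g$ is the preimage of a semialgebraic set under an analytic map, and is therefore semianalytic.

(ii) All the listed operations are locally Hölder continuous; see [3] for eigenvalues. Let $\mathcal O$ be the ring of analytic germs at $\bar x$. Let $\mathcal I$ be the ring of Hölder germs that satisfy a monic polynomial equation over $\mathcal O$. It suffices to show that the operations preserve $\mathcal I$.

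The result of each nonanalytic operation is a root of a monic polynomial whose coefficients are polynomials in the arguments. These polynomials are

$$z^2-u^2,\quad (z-u_1)(z-u_2),\quad z^r-u,\quad \det(zI-M),\quad \det\!\big(zI-\tfrac12(M\otimes I+I\otimes M)\big). \tag{4.1}$$

The last one vanishes at $(\lambda+\bar\lambda)/2$ for every eigenvalue $\lambda$ of the real matrix $M$. Transitivity of integral dependence now settles these operations.

Next let $\Phi$ be analytic and $u_1,\dots,u_r\in\mathcal I$, translated so that $u_i(\bar x)=0$. By Weierstrass preparation and continuity, each $u_i$ is annihilated by a distinguished polynomial $W_i(x,z_i)$. Successive Weierstrass division of $\Phi(z_1,\dots,z_r)$ by $W_1,\dots,W_r$ leaves a remainder in $\mathcal O[z_1,\dots,z_r]$. Substituting $z_i=u_i$ shows that $\Phi(u_1,\dots,u_r)\in\mathcal I$.

(iii) A continuous selection of $f_1,\dots,f_m$ is locally Lipschitz [20], and we take $G(x,z)=\prod_i(z+\bar f-f_i(x))$. For the matrix functions, A1 follows from [3], and we use the last two polynomials in (4.1), shifted by $\bar f$. In each case $G$ is monic in $z$, so its Taylor series is nonzero. □

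In case (iii), our results apply at minimizers with growth of any finite order, in particular quadratic growth. No independence of active gradients or strict complementarity is needed.

**Remark 4.2.** Suppose that $f$ is Lipschitz near $\bar x$, that $G$ is monic of degree $m$ in $z$, and that A3(b) holds. In Lemma 3.3 we then have $i=0$, $l\le m$ and $J=\nu+1$. By (3.5) and (3.8), we may take

$$\bar d=4(\nu+1)(2m+3).$$

For fixed $m$ and $\nu$, a sweep of this degree uses a number of evaluations polynomial in $n$.

We now show that the order $\log\log(1/\epsilon)$ cannot be improved. The proof adapts the interpolation argument of Brent, Winograd and Wolfe [5] for root finding.

**Theorem 4.3.** *For every deterministic method that uses only function values, there is a coercive analytic $f:\mathbb R^n\to\mathbb R$ with $\min f=0$ such that the $N$-th evaluated value is at least $2^{-14\cdot2^N}$ for every $N\ge1$.*

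*Proof.* Let $t_N$ be the first coordinate of the $N$-th evaluation point. For signs $\sigma_N$ chosen below, put

$$u(t)=t+\sum_{N\ge1}\sigma_N4^{-N}\prod_{i<N}\tanh(t-t_i),\qquad f(t,y)=u(t)^2+\|y\|^2,$$

where $y\in\mathbb R^{n-1}$. Since $|\tanh|\le1$ on the strip $|\operatorname{Im}t|\le\pi/4$, the function $u$ is analytic. On the real line,

$$|u'-1|\le\sum_{N\ge1}(N-1)4^{-N}=1/9 .$$

So $u$ is 2-Lipschitz and has a zero, and $f$ is coercive with minimum zero.

Terms with index greater than $N$ vanish at $t_N$. The $N$-th answer is therefore determined by $\sigma_1,\dots,\sigma_N$, and we may choose $\sigma_N$ after seeing $t_N$. Choose it so that

$$|u(t_N)|\ge4^{-N}\prod_{i<N}|\tanh(t_N-t_i)| .$$

Let $v_N=\min\{1,|u(t_N)|\}$. If $|t_N-t_i|\le v_i/4$ for some $i<N$, then $v_N\ge v_i/2$. Otherwise $|\tanh(t_N-t_i)|\ge v_i/8$ for all $i<N$. In both cases,

$$v_N\ge4^{-N}\prod_{i<N}(v_i/8).$$

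The sums $S_N=\sum_{i\le N}\log_2(8/v_i)$ thus satisfy $S_0=0$ and $S_N\le2S_{N-1}+2N+3$. It follows that

$$S_N\le2^N\sum_{i\ge1}(2i+3)2^{-i}=7\cdot2^N .$$

Hence the $N$-th value is at least $v_N^2\ge2^{-14\cdot2^N}$. □

## 5 Conclusions

We have given a filter trust region method that minimizes every continuous coercive function with semianalytic graph in $O(\log\log(1/\epsilon))$ function evaluations. For deterministic methods using function values, this order is necessary even for analytic functions with a nondegenerate minimizer. Within this class, nonsmoothness and degeneracy therefore affect only the constants in the asymptotic evaluation complexity.

These constants can be very large, and we make no claim about practical efficiency. One open question is whether the model (2.2) has a tractable substitute. Another is whether the same rate is attainable for all continuous coercive subanalytic functions, whose graphs need not satisfy A2.
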